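# Which Networks Make Cascaded Influence Learnable under Partial Monitoring?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The influence of a path in a social network is the product of its edge weights. Zhang, Ma and Tang asked how to learn the $k$ most influential paths when only $k$ paths can be monitored at a time, and proved a regret bound for a logarithmic surrogate of this objective. We determine the networks on which the original objective can be learned. For every fixed $k$, a class of networks has regret $\mathrm{poly}(|E|)\,T^\alpha$ for some $\alpha<1$ if and only if, for some constant $c$, polynomially many unions of $c$ paths contain all the paths of each network. The least such $c$ controls the best exponent. The exponent is $1/2$ for $c=1$, is $2/3$ for $c=2$, exceeds $2/3$ for $c>2k$, and tends to $1$ as $c$ grows. On $st$-planar networks it is $2/3$ exactly when $2\le c\le 2k$. The results follow from upper and lower bounds that hold for each individual network. The lower bounds rest on a structure theorem for the paths of a directed acyclic graph.**

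## I. Introduction

A user can influence a stranger through a chain of intermediaries. Zhang, Ma and Tang [1] measure this effect by the $k$ strongest paths between the two users, where the strength of a path is the product of its edge weights. The weights change over time, and the learner sees only those on the $k$ paths it selects.

For $k=1$, their algorithm E-EXP3 has regret $O(K\sqrt{T|\mathcal C|\ln N})$. Here $N$ is the number of paths, $K$ is their maximum length, and $\mathcal C$ is a set of paths covering the edges. This bound is proved after taking logarithms in every round, which makes the gains additive. However, the path with the best sum of logarithms need not have the best sum of products. For the product objective, the available general guarantee is $O(\sqrt{kNT})$ [3]. It treats the paths as unrelated arms, and $N$ can be exponential in the size of the network.

We therefore ask: *on which networks can cascaded influence itself be learned in polynomially many rounds?*

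**Challenges and the Solution.** A product of many correlated weights is not determined by their individual means, and most paths will never be observed in full. We show that one random path still suffices to estimate every path inside a union of boundedly many paths. We call such a union a *container*.

The converse is the main difficulty. We must turn the absence of a small family of containers, in an arbitrary network, into a hard learning problem. We cut the network along the level sets of a potential that counts containers. This exposes one of two obstructions, and we show that each forces large regret.

**Contribution.** Call the least $c$ for which polynomially many unions of $c$ paths suffice the *essential width* of a class of networks. We obtain the following results.

- A class is learnable in polynomially many rounds exactly when its essential width is finite. No class has a regret exponent strictly between $1/2$ and $2/3$ (Theorem 1).
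- For each individual network, we bound the regret above and below by powers of its container numbers (Theorems 4 and 8).
- A bound of the E-EXP3 form is impossible for the product objective, already when $|\mathcal C|=2$.
- If the budget $k$ may grow with the number $n$ of edges, all networks are learnable exactly when $k=\Omega(n/\log n)$ (Corollary 9).

For one monitored path, the classification is as follows.

| Essential width | $1$ | $2$ | finite, at least $3$ | infinite |
|---|---|---|---|---|
| Regret exponent | $1/2$ | $2/3$ | in $[8/11,1)$ | $1$ |

**Organization.** Section II defines the problem and states the classification. Section III gives the algorithm, and Section IV the lower bounds. Section V discusses earlier work and Section VI concludes. Three lemmas are proved in the Appendix.

## II. Problem Formulation

### A. Partial Monitoring Setting

A *network* $G$ is a directed acyclic graph with a source $u$ and a target $v$, in which every edge lies on a path from $u$ to $v$. Parallel edges are allowed. Unless other endpoints are named, a *path* runs from $u$ to $v$, and we identify it with its edge set. There are $n$ edges and $N$ paths, so $\ln N\le n$. We assume $N>k$.

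An adversary fixes weights $w_{e,t}\in[0,1]$ in advance. The influence of a path $x$ at time $t$ is
$$I_t(x)=\prod_{e\in x}w_{e,t}.$$
In round $t$, the learner selects a set $\mathcal D_t$ of $k$ distinct paths and observes the weights of their edges. The minimax regret for Problem 1 of [1] is
$$R_T(G,k)=\inf_{\text{learner}}\ \sup_w\ \mathbb E\Big[\max_{|\mathcal Q|=k}\sum_{t=1}^T\sum_{x\in\mathcal Q}I_t(x)-\sum_{t=1}^T\sum_{x\in\mathcal D_t}I_t(x)\Big].$$

**Definition 1. *Regret Exponent.*** *Let $A_\alpha(G,k)=\sup_{T\ge1}R_T(G,k)/T^\alpha$. For a nonempty class $\mathcal G$ of networks, $\alpha_k(\mathcal G)$ is the infimum of all $\alpha$ such that $A_\alpha(G,k)$ is bounded on $\mathcal G$ by a polynomial in $n$.*

Thus $\alpha_k(\mathcal G)<1$ means that $\mathrm{poly}(n,1/\varepsilon)$ rounds suffice for normalized regret $\varepsilon$.

### B. Containers

Write $a\preceq b$ if vertex $b$ is reachable from $a$, allowing $a=b$. Let $G[a,b]$ be the network formed by the paths from $a$ to $b$.

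An *antichain* is a set of edges no two of which lie on a common path. The *width* of a network is the largest size of an antichain. An antichain of $G[a,b]$ is also an antichain of $G$. By Dilworth's theorem [4], an edge set lies in a union of $c$ paths if and only if it contains no antichain of size $c+1$.

**Definition 2. *Container Number.*** *A $c$-container is a union of at most $c$ paths. The container number $\tau_c(G)$ is the least total weight of a nonnegative weighting of the $c$-containers under which every path is contained in containers of total weight at least $1$.*

A container can contain exponentially many paths. We have $\tau_1=N$, and $\tau_c=1$ if the width is at most $c$. Requiring integer weights changes $\tau_c$ by a factor of at most $1+\ln N$ [5].

**Definition 3. *Essential Width.*** *The essential width of $\mathcal G$ is the least $c$ such that $\tau_c(G)$ is bounded on $\mathcal G$ by a polynomial in $n$. It is infinite if there is no such $c$.*

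Networks with a bounded number of hops, such as the real networks sampled in [1], have essential width $1$. A chain of $L$ bundles, each consisting of $b\ge c$ parallel edges, has $\tau_c=(b/c)^L$. So the chains with a fixed $b$ have essential width $b$. Placing any number of these chains in parallel does not change the essential width, although the size of a path cover becomes unbounded.

### C. The Classification

A network is *$st$-planar* if it has a plane drawing with $u$ and $v$ on the outer face. Define
$$p(c,k)=\max\Big\{2,\ 4\Big(1-\frac kc\Big),\ \log_2\frac ck\Big\},\qquad \underline\alpha(c,k)=\frac{p(c,k)}{p(c,k)+1}.$$
Then $\underline\alpha(c,k)\ge2/3$, with strict inequality exactly when $c>2k$. Also $\underline\alpha(c,k)\to1$ as $c\to\infty$.

**Theorem 1.** *Fix $k\ge1$, and let $\mathcal G$ have essential width $c$.*

1. *If $c=1$, then $\alpha_k(\mathcal G)=1/2$.*
2. *If $2\le c<\infty$, then $\underline\alpha(c,k)\le\alpha_k(\mathcal G)\le1-2^{-c-3}$. Moreover, $\alpha_k(\mathcal G)=2/3$ if $c\le\max\{2,k\}$, or if the networks are $st$-planar and $c\le2k$.*
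3. *If $c=\infty$, then $\alpha_k(\mathcal G)=1$.*

## III. The Proposed Algorithm

### A. Exploration-Exploitation Strategy

A *probe* of a container $U$ monitors a random set of at most $k$ paths. From the observed weights and private randomness, it produces an estimate $\hat I(x)$ for every path $x\subseteq U$. We use two kinds of probes.

**Lemma 2.** *Let $\omega=2^{-c}/\pi$ and $0<\varepsilon\le1$. Every $c$-container has a probe that monitors a single path and satisfies, for all weights and all paths $x$ in the container,*
$$|\mathbb E\hat I(x)-I(x)|\le\varepsilon,\qquad|\hat I(x)|\le\varepsilon^{1-1/\omega}.\tag{1}$$

**Lemma 3.** *Suppose that $c\le\max\{2,k\}$, or that $G$ is $st$-planar and $c\le2k$. Then every $c$-container has a probe with $\mathbb E\hat I(x)=I(x)$ and $|\hat I(x)|\le1$. In particular, (1) holds with $\omega=1$.*

Neither bound depends on the length of the paths.

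Let $\tau=\tau_c(G)$. Dividing an optimal weighting by $\tau$ gives a random container $U$ with $\pi_x:=\Pr(x\subseteq U)\ge1/\tau$ for every path $x$. The algorithm combines probes of $U$ with exponential weights, as in EXP3 [6].

> **Algorithm 1: Container-EXP3**
>
> **Input:** exploration rate $\varepsilon$, learning rate $\eta$.
>
> In each round $t$:
> 1. Let $P_t(\mathcal Q)\propto\exp\big(\eta\sum_{s<t}\tilde g_s(\mathcal Q)\big)$ for all $k$-sets $\mathcal Q$ of paths.
> 2. With probability $1-\varepsilon$, play $\mathcal D_t\sim P_t$ and set $\tilde I_t\equiv0$.
> 3. Otherwise, draw $U$ and probe it, adding arbitrary paths to reach $k$ distinct ones. Set $\tilde I_t(x)=\hat I(x)/(\varepsilon\pi_x)$ for $x\subseteq U$, and $\tilde I_t(x)=0$ for other paths.
> 4. Set $\tilde g_t(\mathcal Q)=\frac1k\sum_{x\in\mathcal Q}\tilde I_t(x)$.

### B. Theoretical Analysis of the Regret

**Theorem 4.** *For every network and all $k,c,T\ge1$,*
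$$R_T(G,k)\le5k\,\big(k\,\tau_c(G)\ln N\big)^{\theta}\,T^{1-\theta}$$
*with $\theta=2^{-c-3}$. Under the hypotheses of Lemma 3, the bound holds with $\theta=1/3$.*

*Proof.* We may assume $k\tau\ln N\le T$, since $R_T\le kT$. Put $M=\varepsilon^{1-1/\omega}$ and $\eta=\varepsilon^2/(M^2\tau)$.

Given the past, $\tilde g_t(\mathcal Q)$ estimates $\frac1k\sum_{x\in\mathcal Q}I_t(x)$ with bias at most $\varepsilon$. Its second moment is at most $M^2\tau/\varepsilon$. Also $\eta|\tilde g_t|\le\varepsilon/M\le1$. The exponential-weights inequality therefore gives, for every $\mathcal Q$,
$$\sum_t\tilde g_t(\mathcal Q)-\sum_t\langle P_t,\tilde g_t\rangle\le\frac{k\ln N}{\eta}+\eta\sum_t\langle P_t,\tilde g_t^{\,2}\rangle .$$
Take expectations. The last term contributes at most $\varepsilon T$, the bias at most $2\varepsilon T$, and exploration at most $\varepsilon T$. Hence
$$R_T/k\le4\varepsilon T+k\tau\ln N\cdot\varepsilon^{-2/\omega}.$$
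The choice $\varepsilon=(k\tau\ln N/T)^{\omega/(2+\omega)}$ gives $R_T\le5k\varepsilon T$. The exponent $\omega/(2+\omega)$ is at least $2^{-c-3}$ for Lemma 2, and equals $1/3$ for Lemma 3. □

## IV. Lower Bounds

Throughout this section, $0\le\alpha<1$. The symbol $\kappa$ denotes a positive constant that depends only on $k$, $c$ and $\alpha$, and may change between statements.

### A. Two Obstructions

**Definition 4. *Necklace.*** *A $c$-necklace of length $L$ is a sequence of vertices $a_1\preceq b_1\preceq a_2\preceq\dots\preceq a_L\preceq b_L$ such that every $G[a_j,b_j]$ has width at least $c$. Let $L_c(G)$ be the largest such length, or $0$ if there is none.*

**Definition 5. *Trace.*** *A level function is an integer function $h$ on the vertices that has $h(u)=0$ and is nondecreasing along edges. Its height is $\ell=h(v)$. An edge is rising if $h$ increases along it. The trace of a path is the set of its rising edges, and $N_h$ is the number of distinct traces.*

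For each $j\in\{1,\dots,\ell\}$, every path contains exactly one edge $(a,b)$ with $h(a)<j\le h(b)$. These $\ell$ choices determine its trace. Consequently, no trace properly contains another, and a union of $k$ paths contains at most $k^\ell$ traces.

The next lemma shows that a large container number forces either a long necklace or many traces at small height.

**Lemma 5.** *For every network, every $c\ge1$ and every $\Delta>0$, there is a level function $h$ of height $\ell\le\ln\tau_c(G)/\Delta$ such that*
$$\ln\tau_c(G)\le\ln N_h+\Delta\,L_{c+1}(G).\tag{2}$$

*Proof.* Write $\tau[a,b]=\tau_c(G[a,b])$, with $\tau[a,a]=1$. We first show that
$$\tau[u,b]\ge\tau[u,a]\,\tau[a,b]\qquad\text{whenever }a\preceq b.\tag{3}$$

By linear programming duality, $\tau_c$ is the largest total mass that can be placed on paths so that every $c$-container contains mass at most $1$. Take optimal masses on $G[u,a]$ and $G[a,b]$, and give each concatenated path the product of the two masses.

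Let $U$ be a union of $c$ paths from $u$ to $b$. The edges of each of these paths that lie in $G[u,a]$ form a prefix, which extends to a path from $u$ to $a$. So $U\cap G[u,a]$ lies in a $c$-container of $G[u,a]$. The same argument with suffixes applies to $U\cap G[a,b]$. Thus $U$ contains product mass at most $1$, which proves (3).

Now define
$$h(a)=\Big\lfloor\frac{\ln\tau[u,a]}{\Delta}\Big\rfloor .$$
By (3), this is a level function, and it has the required height. Also by (3), $\tau[a,b]<e^\Delta$ whenever $a\preceq b$ and $h(a)=h(b)$.

Fix a trace $B$. Removing its edges splits every path with that trace into segments. Their endpoints $a_0\preceq b_0\preceq\dots\preceq a_r\preceq b_r$ are determined by $B$, and $h(a_i)=h(b_i)$. At most $L_{c+1}(G)$ of the networks $G[a_i,b_i]$ have width greater than $c$. Each of those has container number below $e^\Delta$, and the others have container number $1$.

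Joining one $c$-container from each $G[a_i,b_i]$ through the edges of $B$ gives a $c$-container of $G$. Multiplying optimal weights therefore covers all paths with trace $B$, with total weight at most $e^{\Delta L_{c+1}(G)}$. Summing over $B$ proves (2). □

### B. Regret Forced by the Obstructions

All our adversaries draw the weight vectors independently across rounds from one distribution. The expected regret is then at least the expected sum of the *costs* of the rounds. The cost of a round is the sum of the $k$ largest mean influences minus the sum of the mean influences in $\mathcal D_t$. It is nonnegative. We call an edge *dead* if its weight is $0$.

As a first example, in each round give weight $1$ to the edges of a uniformly random path and kill all other edges. The learner earns $kT/N$ in expectation. For $T=1$, the best $k$-set earns $1$. For large $T$, it earns $kT/N+\Omega(\sqrt T)$ in expectation, by the central limit theorem. Hence
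$$A_\alpha(G,k)\ge\frac1{k+1},\qquad\text{and}\qquad A_\alpha(G,k)=\infty\ \text{ for }\alpha<\tfrac12.\tag{4}$$

**Lemma 6.** *For every level function $h$ of height $\ell$,*
$$A_\alpha(G,k)\ge\frac{2^{-\ell}}{8k}\Big(\frac{N_h}{k^\ell}\Big)^{1-\alpha}.$$

*Proof.* If $N_h<2k^\ell$, this follows from (4). Otherwise $\ell\ge1$, and we take $T=\lfloor N_h/(2k^\ell)\rfloor\ge N_h/(4k^\ell)$.

Under the *null law*, non-rising edges have weight $1$. Each rising edge $(a,b)$ independently has weight $0$ or $2^{1-h(b)+h(a)}$, with equal probabilities. Every path then has mean influence $2^{-\ell}$.

For a trace $B$, the *planted law* is the null law conditioned on $B$ having an even number of dead edges. On any edge set that does not contain $B$, the two laws agree. Under the planted law, paths with trace $B$ have mean $2^{1-\ell}$, and all other paths have mean $2^{-\ell}$.

The $T$ monitored unions contain at most $Tk^\ell\le N_h/2$ traces in total. So for some $B$, with null probability at least $1/2$, none of these unions contains $B$. This event has the same probability under the law planted at $B$. On it, every round costs at least $2^{-\ell}$. Thus $R_T\ge2^{-\ell-1}T$, and the bound follows. □

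**Lemma 7.** *If $c\ge2$ and $\alpha<\underline\alpha(c,k)$, then $A_\alpha(G,k)\ge\kappa\,e^{\kappa L_c(G)}$ for every network $G$.*

The proof, given in the Appendix, uses one part of the necklace to make informative observations costly. When $c>2k$, it uses a second part to weaken even those observations.

**Theorem 8.** *If $c\ge1$ and $\alpha<\underline\alpha(c+1,k)$, then for every network $G$,*
$$A_\alpha(G,k)\ge\kappa\,\tau_c(G)^{\kappa}.$$

*Proof.* Apply Lemma 5 with $\Delta=8\ln(2k)/(1-\alpha)$, and write $\tau=\tau_c(G)$. Then $\ell\ln k\le\frac18\ln\tau$ and $\ell\ln2\le\frac{1-\alpha}8\ln\tau$.

If $N_h\ge\sqrt\tau$, Lemma 6 gives $A_\alpha\ge\tau^{(1-\alpha)/4}/(8k)$. Otherwise, (2) gives $L_{c+1}(G)\ge\ln\tau/(2\Delta)$, and Lemma 7 applies with $c+1$ in place of $c$. □

Two cases show how closely Theorems 4 and 8 match on a single network.

For $\alpha<2/3$, we have $A_\alpha\ge\kappa N^\kappa$. So below the exponent $2/3$, no algorithm improves more than polynomially on treating the paths as unrelated arms. On a chain of two-edge bundles, $N=2^K$ and $|\mathcal C|=2$, which rules out a bound of the E-EXP3 form.

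At the exponent $2/3$, for $k=1$ on any network and for every $k$ on $st$-planar networks,
$$\kappa\,\tau_{2k}(G)^\kappa\le A_{2/3}(G,k)\le5k\big(k\,\tau_{2k}(G)\ln N\big)^{1/3}.$$

### C. Completing the Classification

*Proof of Theorem 1.* If $c=1$, then $N$ is polynomial in $n$. Choosing $k$ of $N$ arms with gains in $[0,1]$, and observing the chosen gains, admits regret $O(\sqrt{kNT})$ [3]. Together with (4), this proves part 1.

If $2\le c<\infty$, then $\tau_c$ is polynomially bounded and $\tau_{c-1}$ is not. Theorem 4 gives the upper bounds in part 2. Theorem 8, applied with $c-1$, gives the lower bound.

If $c=\infty$, Theorem 8 gives $\alpha_k(\mathcal G)\ge\underline\alpha(c'+1,k)$ for every $c'$. These numbers tend to $1$. □

**Corollary 9.** *Allow a budget $k=k(n)\le n$ on all networks with at most $n$ edges. If $k=\Omega(n/\log n)$, the regret is at most $\mathrm{poly}(n)\,T^{2/3}$. Otherwise, no bound $\mathrm{poly}(n)\,T^\alpha$ with $\alpha<1$ holds.*

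*Proof.* Start with all edges. While the remaining edges contain an antichain of size $k+1$, delete a uniformly random edge of that antichain. There are at most $n$ steps, so a fixed path survives with probability at least $(k/(k+1))^n\ge e^{-n/k}$. The final set lies in a $k$-container. Hence $\tau_k\le e^{n/k}$, and Theorem 4 gives the first claim.

For the second claim, fix an integer $b\ge4^{1/(1-\alpha)}$. Take a chain of $\ell=\lfloor n/(bk)\rfloor$ bundles of $bk$ edges, with every edge rising by one level. Lemma 6 gives $A_\alpha\ge2^\ell/(8k)$. This is superpolynomial along any subsequence on which $n/(k\log n)\to\infty$. □

## V. Related Work

**Path Learning.** The problem and the path-product objective are from [1]. The additive analysis there builds on György et al. [2].

Cortes et al. [7] handle count-based gains by expanding the graph so that path segments of the pattern length become edges. For a product over a whole path, this can require one edge per path. Their guarantee for arbitrary gains is that of EXP3 over all paths. Han, Wang and Chen [8] show that nonlinear rewards can force all subsets to be treated as separate arms when only the reward is observed. Product rewards admit polynomial bounds when the edges are independent and stationary [9], [10]. None of these works characterizes the graphs on which adversarial products can be learned.

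**Partial Monitoring.** The exponents $1/2$, $2/3$ and $1$ occur in the classifications of finite games [11] and feedback graphs [12]. Those results fix the game and let $T$ grow, and in that sense every network here has exponent $1/2$. Requiring polynomial dependence on the network gives a different classification, in which infinitely many exponents occur. The device of charging for informative actions in Lemma 7 comes from this literature. Hiding a signal in a parity is also standard.

**Population Recovery.** Estimating the probability of a string from independently erased samples was introduced in [13]. Moitra and Saks [14] solved it for every constant erasure rate using duality and complex analysis. Polyanskiy, Suresh and Wu [15] found the sharp exponents, including a transition at erasure rate $1/2$. The two-branch estimator in Lemma 3 and the extrapolation step in Lemma 2 are taken from this line of work. The token process in Lemma 2 handles the dependent erasures produced by a path in a general container.

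## VI. Conclusions

Cascaded influence can be learned in polynomially many rounds exactly on the classes of finite essential width. We identified the classes with exponent $1/2$ and those with exponent $1$ for every fixed budget. We also identified those with exponent $2/3$ for $k=1$, and for every budget on $st$-planar networks.

We have not determined the exact exponent when $c>2k$, or for general networks when $\max\{2,k\}<c\le2k$. For fixed $k$ and large $c$, our bounds place $1-\alpha_k$ between $2^{-c-3}$ and $O(1/\log c)$. Our results concern the number of rounds, and we do not claim that Algorithm 1 runs in polynomial time.

## References

[1] J. Zhang, J. Ma, and J. Tang. Learning cascaded influence under partial monitoring. In *ASONAM*, 2016.

[2] A. György, T. Linder, G. Lugosi, and G. Ottucsák. The on-line shortest path problem under partial monitoring. *JMLR*, 8:2369–2403, 2007.

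[3] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1):31–45, 2014.

[4] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51:161–166, 1950.

[5] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[7] C. Cortes, V. Kuznetsov, M. Mohri, H. Rahmanian, and M. K. Warmuth. Online non-additive path learning under full and partial information. In *ALT*, 2019.

[8] Y. Han, Y. Wang, and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. In *ICML*, 2021.

[9] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Combinatorial cascading bandits. In *NIPS*, 2015.

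[10] G. Sharon and W. Zhang. Stochastic reset pathfinding: Path-level regret for cascading bandits over graph paths. arXiv:2607.15440, 2026.

[11] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4):967–997, 2014.

[12] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. In *COLT*, 2015.

[13] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

[14] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[15] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[16] J. B. Garnett and D. E. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.

[17] G. Di Battista and R. Tamassia. Algorithms for plane representations of acyclic digraphs. *Theoretical Computer Science*, 61:175–198, 1988.

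## VII. Appendix

### Proof of Lemma 2

Declare each edge dead independently with probability $1-w_e$. The learner needs to toss these coins only for observed edges, and $I(x)$ is the probability that $x$ has no dead edge. It therefore suffices to treat a fixed set of dead edges.

**The walk.** Write $U$ as a union of $c$ paths, allowing repeats, and call them *strands*. List the vertices of $U$ in topological order as $z_1=u,\dots,z_m=v$. Let $V_i\subseteq[c]$ be the set of strands through $z_i$.

Start with $\xi_0$ uniform on $[c]$. At step $i$, if $\xi_{i-1}\in V_i$, draw $\xi_i$ uniformly from $V_i$ and, for $i<m$, leave $z_i$ along strand $\xi_i$. Otherwise put $\xi_i=\xi_{i-1}$. Every $\xi_i$ is uniform on $[c]$. The traversed edges form the monitored path.

Fix a path $x\subseteq U$. For each edge of $x$, with tail $z_j$, fix a strand $\sigma_j$ containing it. Let $S$ be the set of $j$ for which this edge is dead. When $\xi_j=\sigma_j$, the walker learns whether $j\in S$.

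For $j\in S$, put $Z_j(j)=\{\sigma_j\}$. For $i>j$, if $Z_j(i-1)$ meets $V_i$, put
$$Z_j(i)=Z_j(i-1)\cup V_i,\qquad r_j(i)=\frac{|Z_j(i-1)\cap V_i|}{|V_i|}.$$
Otherwise put $Z_j(i)=Z_j(i-1)$ and $r_j(i)=1$. Induction along $x$ shows that $V_i\subseteq Z_j(i)$ for every later vertex $z_i$ of $x$. In particular, $Z_j(m)=[c]$.

Let $\rho_j(i)=\prod_{j<i'\le i}r_j(i')$. A step that adds $d$ strands has $r_j(i)\ge1/(1+d)\ge2^{-d}$. So $\rho_j$ is nonincreasing, starts at $1$, and stays at least $2\lambda$, where $\lambda=2^{-c}$.

**The tokens.** For $y\in[1-\lambda,1]$, put $\bar y=y/(1-\lambda)\ge1$ and
$$\rho^y_j(i)=1-\bar y\,(1-\rho_j(i))>0.$$
The ratio $\rho_j^y/\rho_j=\bar y-(\bar y-1)/\rho_j$ is nonincreasing in $i$. Hence
$$\rho_j^y(i)=f_j(i)\,r_j(i)\,\rho_j^y(i-1)\quad\text{for some }f_j(i)\in(0,1].$$

The walker starts with no token and holds at most one. At step $i$, it applies two rules in order.

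1. If it holds token $j$, it keeps it with probability $f_j(i)$ when $\xi_{i-1}\in V_i$, and with probability $f_j(i)r_j(i)$ otherwise.
2. If it now holds no token, $\xi_i=\sigma_i$ and $i\in S$, it picks up token $i$.

Tokens do not affect the walk, so this process can be simulated afterwards for every $x$.

For $j\in S$, let $b_j$ be the probability of picking up token $j$, conditional on $\xi_j=\sigma_j$. For all $i\ge j$ and $a\in[c]$, we claim that
$$\Pr(\text{token }j\text{ is held after step }i,\ \xi_i=a)=\frac{b_j\,\rho^y_j(i)}c\,\mathbf 1\{a\in Z_j(i)\}.\tag{5}$$
This holds for $i=j$. In the inductive step, a state $a\notin V_i$ has its mass multiplied by $f_j(i)r_j(i)$ through rule 1. If $V_i$ meets $Z_j(i-1)$, each state of $V_i$ receives the same factor: $r_j(i)$ from averaging over $V_i$, and $f_j(i)$ from rule 1. If it does not, the states of $V_i$ keep mass zero. This proves (5).

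Let $b_m=F(y)$ be the probability of finishing without a token. By (5),
$$b_i=1-\sum_{j\in S,\ j<i}b_j\,\rho^y_j(i)\qquad\text{for }i\in S\cup\{m\}.$$
If $S$ is empty, then $F=1$. Otherwise $b_{\min S}=1$. For consecutive elements $i'<i$ of $S\cup\{m\}$, subtracting their equations and using $\rho^y_{i'}(i')=1$ gives
$$b_i=\frac y{1-\lambda}\sum_{j\in S,\ j\le i'}b_j\big(\rho_j(i')-\rho_j(i)\big).$$
In both cases, $F$ is a polynomial with nonnegative coefficients and $F(0)=\mathbf 1\{S=\emptyset\}$. The coefficients sum to the probability $F(1)\le1$.

**Extrapolation.** For a real polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. This bounds $|f|$ on the unit disk. Let $\|f\|_*$ be the maximum of $|f|$ on $[1-\lambda,1]$.

In the unit disk slit along this interval, the slit has harmonic measure $\frac2\pi\arcsin\frac{\lambda}{2-\lambda}\ge\lambda/\pi=\omega$ at the origin [16]. The two-constants theorem and the weighted AM-GM inequality give
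$$|f(0)|\le\|f\|_1^{1-\omega}\|f\|_*^{\omega}\le\varepsilon\|f\|_1+M\|f\|_*,\qquad M=\varepsilon^{1-1/\omega}.$$
Apply the Hahn–Banach theorem to the functional $(f,f)\mapsto f(0)$, using the norm $\varepsilon\|f\|_1+M\|g\|_*$ on pairs $(f,g)$. It yields a signed measure $\nu$ on $[1-\lambda,1]$ with $\|\nu\|\le M$ and
$$\Big|f(0)-\int f\,d\nu\Big|\le\varepsilon\|f\|_1\quad\text{for all }f.$$

Draw $y$ from $|\nu|/\|\nu\|$ and run the token process. If it ends without a token, output $\|\nu\|$ times the sign of $\nu$ at $y$. Otherwise, or if $\nu=0$, output $0$. This estimate is bounded by $M$ and has mean $\int F\,d\nu$, which proves (1). □

### Proof of Lemma 3

If $c\le k$, monitor all the strands.

If $c=2$, the container is a series of shared edges and pairs of internally disjoint branches. Monitor one branch of each pair, chosen by independent fair coins. To estimate $I(x)$, multiply the weights of the shared edges by one factor for each pair. Let $W$ be the influence of the branch used by $x$. The factor is $2W-1$ if that branch was monitored, and $1$ otherwise. These factors are independent, lie in $[-1,1]$, and have means $W$. So the estimate is unbiased and bounded by $1$.

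Now let $G$ be $st$-planar, and write $U$ as a union of $2k$ strands. The graph has a plane drawing in which every edge goes strictly upward [17]. Each path is then the graph of a continuous function of the height. Distinct edges meet only at vertices, so pointwise order statistics of paths are again paths. We may therefore assume that the strands satisfy $x_1\le\dots\le x_{2k}$.

Put $U_i=x_{2i-1}\cup x_{2i}$, and assign each edge of $U$ to one $U_i$ containing it. For a path $x\subseteq U$, the pointwise median of $x$, $x_{2i-1}$ and $x_{2i}$ is a path in $U_i$ that contains $x\cap U_i$. Apply the two-strand estimator to this path, replacing by $1$ the weight of every edge that is outside $x$ or is not assigned to $U_i$.

Use independent coins for the $k$ containers $U_i$, and multiply the $k$ estimates. The product lies in $[-1,1]$ and has mean $I(x)$. □

### Proof of Lemma 7

**Parameters.** We use integers $J,r,m\ge1$ and one of the following two settings.

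- (i) $J'=0$, $\varepsilon=2^{-rJ-1}$, $\zeta=q=1/2$, $\psi=1$ and $\bar p=2$.
- (ii) When $k<c$: $J'=rJ$, $\varepsilon=1/2$, $0<q\le1/2$ and $\zeta=1-q$. Here $\psi=\frac kc+(1-\frac kc)(1-2q)^2$, and $\bar p$ is defined by $\zeta^{\bar p}=\psi$.

In setting (ii), $\bar p=\log_2(c/k)$ at $q=1/2$, and $\bar p\to4(1-k/c)$ as $q\to0$. Since $\alpha<\underline\alpha(c,k)$, we can choose the setting and $q$ so that
$$\gamma:=\bar p-\alpha(\bar p+1)>0.$$
Fix $r$ with $\zeta^{-r\gamma}\ge8$, and then fix $m\ge128k\zeta^{-r}$. Put $J=\lfloor L_c(G)/(m+r)\rfloor$. By (4), we may assume $J\ge1$.

Define $\beta=1/(4Jm)$, $g=2^{-J}(1-q)^{J'}$ and $\Lambda=\varepsilon^{-2}\psi^{-J'}$. In both settings,
$$\varepsilon g=2^{-J-1}\zeta^{rJ},\qquad\Lambda=4\zeta^{-\bar prJ}.$$
Take $T=\lceil\Lambda/(\varepsilon g)\rceil\le2\Lambda/(\varepsilon g)$. Then
$$T\le16\cdot2^J\zeta^{-(\bar p+1)rJ},\qquad T(k/m)^J\le4\cdot64^{-J}\Lambda\le\Lambda/16.\tag{6}$$

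**The subnetwork.** Use $mJ+J'$ intervals $G[a_j,b_j]$ of a longest $c$-necklace. In each, choose an antichain $E_j$ of $c$ edges, and a path from $a_j$ to $b_j$ through each of its edges. Connect the intervals, $u$ and $v$ by fixed paths, and call the union $H$.

Within an interval, the parts of the chosen paths before $E_j$ share no vertex with the parts after $E_j$. Otherwise there would be a cycle, or a path through two edges of $E_j$. So every path in $H$ uses exactly one edge of each $E_j$, and every combination of choices occurs. Every path in $G$ uses at most one edge of each $E_j$.

Divide the first $mJ$ antichains into $J$ groups of size $m$, and mark one edge in each of these antichains. Call the remaining $J'$ antichains *free*. A path is *legal* if it lies in $H$ and uses exactly one marked edge in every group. There are at least $m^J\ge k$ legal paths.

**The distributions.** Edges outside $H$ are always dead. Edges of $H$ have weight $1$ unless they are killed below. The null law has two types of round.

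- With probability $1-\beta$, the round is a *test*. Choose one of the first $mJ$ antichains uniformly. Kill its unmarked edges, and kill the marked edges of the other antichains in its group.
- With probability $\beta$, the round is a *signal*. Independently kill each marked edge with probability $1/2$, and each edge of a free antichain with probability $q$.

A *key* $B$ consists of one marked edge from each group and one edge from each free antichain. Let $\chi_B$ be $+1$ if $B$ has an even number of dead edges, and $-1$ otherwise. The law planted at $B$ reweights the signal distribution by $1+\varepsilon\chi_B$. This is a probability law, because $B$ contains a marked edge and so $\chi_B$ has mean zero.

Under the null law, every legal path has mean $\mu=(1-\beta)/m+\beta g$. Under any of the laws, an illegal path has mean at most
$$(1-\beta)\frac{J-1}{Jm}+\beta\le\mu-2\beta .$$
So under the null law, a round containing an illegal path costs at least $2\beta$.

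Call a legal path *matching* if it contains all marked edges of $B$. Under the planted law, a nonmatching legal path still has mean $\mu$. A matching path that misses $d$ edges of $B$ has mean $\mu+\beta\varepsilon g(1-2q)^d\ge\mu$, and some matching path has $d=0$. So a round without a matching path costs at least $\beta\varepsilon g$.

**Information.** Let $U$ be the union monitored in one round. We bound the Kullback–Leibler divergence from the null observation to the planted observation. Revealing the type of the round can only increase it, and tests contribute nothing.

A signal also contributes nothing unless $U$ contains every marked edge of $B$. In that case, let $d=|B\setminus U|$ and $\delta=\varepsilon(1-2q)^d\le1/2$. The likelihood ratio is $1\pm\delta$, and the two signs are equally likely under the null law. The divergence is therefore $-\frac12\ln(1-\delta^2)\le\delta^2$.

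Now average over a uniformly random key. Since $U$ has at most $k$ edges in each free antichain, the average of $\delta^2$ over the free part of the key is at most $\varepsilon^2\psi^{J'}=1/\Lambda$. If all $k$ monitored paths are legal, then $U$ contains the marked part of the key with probability at most $(k/m)^J$. The two parts of the key are independent.

Let $Y$ be the null expectation of the number of rounds containing an illegal path. By the chain rule and (6), the average divergence between the complete null and planted histories is at most
$$\frac{Y+T(k/m)^J}{\Lambda}\le\frac Y\Lambda+\frac1{16}.$$

**Regret.** If $Y\ge\Lambda/16$, the regret under the null law is at least $\beta\Lambda/8$.

Otherwise, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. Under the null law, the expected fraction of rounds containing a matching path, averaged over keys, is at most $k/m^J\le1/4$. So for some key, this expected fraction is at most $1/2$ under the planted law. The regret under that law is at least $\beta\varepsilon gT/2\ge\beta\Lambda/2$.

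In either case, $R_T\ge\beta\Lambda/8=\zeta^{-\bar prJ}/(8Jm)$. Using (6),
$$A_\alpha(G,k)\ge\frac{R_T}{T^\alpha}\ge\frac{\zeta^{-r\gamma J}}{128\,Jm\,2^J}\ge\frac{2^J}{128m}.$$
Since $m$ and $r$ depend only on $k$, $c$ and $\alpha$, this proves the lemma. □
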